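# What It Takes to Win a Sensitive Debate: Fractional Block Sensitivity as an Information Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive AI debate lets a limited judge check an argument that is too large to write down. If the argument has depth $d$ and each step has fractional block sensitivity $\rho$, the best known protocol for computationally bounded debaters costs $\rho^d$. Li, Xun, Chen and Brown-Cohen proved this optimal under black-box access to human judgment. They asked whether one can do better, either by using the critic's ability to solve sub-problems or by opening the black box. We answer both questions. Suppose the critic has a noisy signal carrying $I$ nats of evidence against each false sub-claim. We give a protocol whose cost is *polynomial in the depth* as soon as $I>\ln\rho$. Below this threshold its cost is $(\rho e^{-I})^d$, up to an arbitrarily small loss in the base. The guarantees hold on every input, against an adaptive opponent, and under arbitrary correlations of the noise within a round. We prove that this exponent is optimal on *every* decomposition tree. Under the randomized Strong Exponential Time Hypothesis, it remains optimal when the human judgment is a small circuit that everyone can read. The lower bounds come from viewing $\ln\rho$ as a zero-error capacity and running Shannon's feedback code inside the argument.

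## 1 Introduction

Scalable oversight is the problem of supervising an AI system whose work is too extensive for a human to check. Consider an agent that writes a safety case for a new drug. Its conclusion rests on a hundred studies. The reliability of each study rests on a hundred further findings, and so on for many levels. An expert can assess any one item at the bottom, but nobody can read the whole case.

In *AI debate* [ICA18], the agent, Alice, splits her claim into sub-claims. A critic, Bob, selects one to dispute, and the process repeats until a human can judge the remaining claim. If Bob can always tell which sub-claim is false, one path through the argument suffices. The *obfuscated arguments problem* [Bar20] is that he may be unable to tell, even when he knows the conclusion is false.

Prover-estimator debate [BIP+26] and the FBS debate of Li, Xun, Chen and Brown-Cohen [LXCB26] respond by requiring each step to have fractional block sensitivity at most $\rho$. Bob can then catch a lie by blind sampling, at cost $\rho^d$ for depth $d$. For constant $\rho>1$, this confines efficient debate to logarithmic depth. Li et al. prove a matching black-box lower bound and suggest two ways around it. One is to use Bob's ability to solve problems, perhaps by exploiting Alice's limitations. The other is to relax the black-box model of human judgment, in the spirit of $\mathsf{IP}=\mathsf{PSPACE}$.

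This paper determines what each suggestion can achieve. A modest and unreliable ability on Bob's part removes the exponential cost. Access to the code of the judgment does not even improve the exponent.

### 1.1 Our Results

We let Bob attach a suspicion score $\xi$ to each sub-claim. The scores have *rate* $I$ if $\mathbb E\,\xi\le1$ on true sub-claims and $\mathbb E\ln\xi\ge I$ on false ones. The blind critic of FBS debate has rate $0$. Our main result is that the cost of debate grows with depth at the exponential rate

$$\max\{0,\ \ln\rho-I\}.$$

**A protocol beyond the barrier (Theorems 4.1 and 4.2).** *Population debate* achieves this exponent, and its cost is polynomial in $d$ when $I>\ln\rho$. As in FBS debate, an honest Alice wins with certainty and soundness holds on each input. The judge makes one query.

**Instance-wise optimality (Theorem 5.1(a)).** On every tree whose steps have fractional block sensitivity at least $\rho$, no black-box protocol for critics of rate $I$ has a smaller exponent. The case $I=0$ gives the exponent found by Li et al.

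**Opening the black box does not help (Theorem 5.1(b)).** Under randomized SETH, the same bound holds for the total running time of the participants when the judgment is a public circuit. For $I=0$, this white-box barrier is equivalent to the circuit version of SETH (Proposition 5.4). A non-uniform version covers arbitrary training games, including Stackelberg games in which Bob is much stronger than Alice (Theorem 5.5).

### 1.2 Technical Overview

**The protocol in action.** Suppose each claim in the safety case is a majority vote over 99 sub-claims, of which Alice asserts 66. Then we may take $\rho=4$. Suppose also that Bob classifies each sub-claim correctly with probability 90%. Repetition does not help him, since his mistakes persist. If he follows one path, he may lose the lie with constant probability at every level, so independent repetitions of the debate can still require exponentially many runs.

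Instead, Bob keeps $K$ disputes open. After Alice decomposes all of them, he pools the sub-claims and draws $K$ new disputes, favoring the suspicious ones. A thread that has lost the lie tends to be replaced by copies of one that has not. His rate is $0.8\ln9\approx1.76$, which exceeds $\ln4\approx1.39$, so $K=\operatorname{poly}(d)$ suffices.

**Why the threshold is $\ln\rho$.** Consider the odds that a random open dispute concerns a false claim. A decomposition can dilute these odds by a factor of about $\rho$. Reweighting by the scores raises their logarithm by at least $I$ in expectation. Above the threshold, the log-odds therefore drift upward whenever they are low. They are then unlikely to fall below $-O(\log d)$ in $d$ rounds, and a polynomial population survives such a fall.

**Hiding a message in a lie.** To overturn a claim, one must overturn a sensitive block of its sub-claims. Regard this as a channel: the sender picks a block, and the receiver sees an arbitrary element of it. The sender can choose a different block at every node, which amounts to feedback. Shannon's linear program for zero-error communication with feedback [Sha56] is, for this channel, the program defining fractional block sensitivity.

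His coding scheme stores a message of $d\log_2\rho$ bits in a pattern of overturned leaves. Each leaf is overturned by only a short, efficiently computable list of messages. For majority-of-three at input $111$, the scheme cuts the current list into thirds and gives each child two of them. This achieves $\rho=3/2$, although no two sensitive blocks of the whole tree are disjoint.

**From the code to the lower bounds.** Given a circuit $C$, overturn a leaf if some message on its list satisfies $C$. If $C$ is unsatisfiable, Alice's argument is flawless. If $C$ has exactly one solution, her conclusion is false. Simulating the debate therefore decides Unique-SAT. We also construct scores of rate $I$ that a simulator can guess with probability about $e^{-Id}$. This one reduction gives both the query bound and the time bound.

## 2 Related work

Debate was introduced in [ICA18], and [BIP24] gave protocols for debaters who can afford to write out the entire argument. The closest works to ours are [BIP+26, LXCB26]. We use the framework, local checks and sampling weights of [LXCB26]. Springer and van Wijland [SvW26] make the estimator of [BIP+26] efficiently constructible under additional assumptions, while retaining the exponential dependence on depth. Their hardness result concerns constructing estimators in that particular game. Low-degree oracles [CKX26] and signed oracles [CGY26] allow succinct verification, but the prover still carries out the whole computation.

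Bob's resampling rule is the bootstrap particle filter [GSS93], a relative of "go with the winners" [AV94]. Comparisons between information and branching rate are classical in sequential decoding [Fan63] and in the detection of a planted path [ACHZ08]. See [BFKR21] for tree search with persistent noise. In our setting an adversary builds the tree during the search, the noise may be correlated, and fractional block sensitivity replaces the branching factor.

The splitting rule in Lemma 5.2 is Shannon's [Sha56]; see Elias [Eli88] for zero-error list decoding. Fractional packings under composition were studied in [Tal13, GSS16]. For trees of ANDs, white-box hardness is essentially the observation behind [Bar20]. The difficulty for stable steps is that a lie must corrupt exponentially many leaves in a coordinated way. Impagliazzo et al. [IKK+17] derive subexponential circuits for SAT from white-box algorithms for properties of high ordinary sensitivity. Our reduction applies even at inputs of sensitivity zero, and it preserves the exponent. We also use Valiant–Vazirani isolation [VV86] and the minimax argument familiar from hard-core lemmas [Imp95].

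## 3 Preliminaries

### 3.1 Recursively decomposable problems

We follow [LXCB26]. Let $L$ be a language and let $\mathcal O$ be the human-judgment oracle. A *claim* is a pair $(x,a)$, and it is *true* if $L(x)=a$.

A *one-step aggregator* $M_D$ takes a problem $x$, sub-problems $y=(y_1,\dots,y_q)$ and answers $z\in\{0,1\}^q$. Either it rejects $(x,y)$ regardless of $z$, or it outputs a bit for every $z$. In the latter case the bit equals $L(x)$ whenever all the *sub-claims* $(y_i,z_i)$ are true.

A *decomposition tree* applies accepted decompositions for $d$ levels. Each problem at the last level is decided by one specified query to $\mathcal O$, and a last-level decomposition without this property is rejected.

### 3.2 Fractional block sensitivity

A set $B\subseteq[q]$ is *sensitive* for $\phi:\{0,1\}^q\to\{0,1\}$ at $z$ if flipping the coordinates of $z$ in $B$ changes $\phi$. With $B$ ranging over the sensitive blocks, fractional block sensitivity (see [KT16]) is

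$$\operatorname{fbs}_z(\phi)=\max_{w\ge0}\Big\{\sum_Bw_B:\ \sum_{B\ni i}w_B\le1\ \ \forall i\Big\}=\min_{t\ge0}\Big\{\sum_it_i:\ \sum_{i\in B}t_i\ge1\ \ \forall B\Big\}.$$

**Fact 3.1.** *Let $\rho\ge1$.*

*(a) If $\operatorname{fbs}_z(\phi)\le\rho$, some distribution $p$ on $[q]$ gives every sensitive block mass at least $1/\rho$.*

*(b) If $\operatorname{fbs}_z(\phi)\ge\rho$, some distribution $\nu$ on at most $q$ sensitive blocks covers each coordinate with probability at most $1/\rho$.*

*(c) If $(x,a)$ is false and $M_D(x,y,z)=a$, the false sub-claims form a sensitive block of $M_D(x,y,\cdot)$ at $z$.*

*Proof.* For (a), normalize an optimal $t$, or take any $p$ if there is no sensitive block. For (b), normalize a basic optimal $w$. For (c), flipping the false answers changes the output to $L(x)\ne a$. ∎

As in [LXCB26], we assume the participants can solve these local programs. This is automatic for constant $q$.

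### 3.3 Critics with noisy knowledge

In each round, once Alice has stated her sub-claims, Bob obtains a score for each.

**Definition 3.2 (Rate).** The scores have *rate* $I\ge0$ and *range* $c>0$ if every score $\xi$ lies in $[e^{-c},e^c]$ and satisfies

$$\mathbb E[\xi\mid\mathcal H]\le1\ \text{ if its sub-claim is true},\qquad \mathbb E[\ln\xi\mid\mathcal H]\ge I\ \text{ if it is false}.$$

Here $\mathcal H$ is the entire history through Alice's current message, including earlier scores and coins.

Scores within a round may be arbitrarily correlated. In particular, copies of a sub-claim may receive the same score. Alice may see all earlier scores and adapt to them.

For example, suppose Bob sees a signal with law $P$ on true claims and law $Q$ on false claims, with a common finite support. The likelihood ratio $\xi=Q/P$ then has rate $D_{\mathrm{KL}}(Q\|P)$. A yes/no detector with conditional accuracy $a\in(1/2,1)$ has rate $(2a-1)\ln\frac a{1-a}$.

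### 3.4 Hardness of satisfiability

*Circuit-SETH* states that for no $\varepsilon>0$ can a randomized algorithm decide satisfiability of $k$-input circuits $C$ in time $2^{(1-\varepsilon)k}\operatorname{poly}(|C|)$. It follows from the randomized Strong Exponential Time Hypothesis [IP01].

*Unique-SAT* is the same problem under the promise that $C$ has at most one solution. Satisfiability reduces in randomized polynomial time to polynomially many Unique-SAT calls with the same number of inputs [VV86].

## 4 Protocol

> **Population Debate Protocol**
>
> **Setup:** An input $x$, an aggregator $M_D$, a depth $d$, a sensitivity bound $\rho\ge1$, and a population size $K$.
>
> **Initialization:** Alice announces an answer $a$. The population consists of $K$ copies of the claim $(x,a)$.
>
> **In each round $j=1,\dots,d$:**
>
> 1. For each claim $(\hat x,\hat a)$ in the population, Alice gives sub-problems $y$ and answers $z$.
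> 2. She loses unless every decomposition satisfies $M_D(\hat x,y,z)=\hat a$ and $\operatorname{fbs}_z(M_D(\hat x,y,\cdot))\le\rho$.
> 3. Bob selects $K$ of the $Kq$ sub-claims, with repetition allowed. These form the new population.
>
> **At the leaves:** Bob names one claim in the population. Alice wins if and only if $\mathcal O$ confirms it.

**Bob's honest strategy.** Let $p_s$ be the distribution from Fact 3.1(a) for the $s$-th decomposition, and let $\xi_{s,i}$ be the score of its $i$-th sub-claim. Bob draws $K$ pairs $(s,i)$ independently, with probabilities proportional to $p_{s,i}\,\xi_{s,i}$. At the end he queries $\mathcal O$ on the $K$ remaining claims and names a false one if there is one.

A debate thus uses $dK$ decompositions, $dKq$ scores and $K+1$ oracle queries. The judge never sees the scores and need not trust them.

**Theorem 4.1 (Completeness).** *Suppose $x$ has a decomposition tree in which Alice can find the children of any node in time $T_D$ and solve any node in time $T$. Suppose every step has fractional block sensitivity at most $\rho$ at the correct answers. Then Alice wins with probability $1$ against every Bob, in time $O(dK(T_D+qT))$.*

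*Proof.* Alice follows the tree and answers correctly. Every population then consists of true claims at nodes of the tree, so every check passes. ∎

**Theorem 4.2 (Soundness).** *Suppose Bob's scores have rate $I$ and range $c$. For $\varepsilon>0$ and $\delta\in(0,1)$, set*

$$\sigma=\max\{1,\rho e^{\varepsilon-I}\},\qquad\gamma=\min\Big\{1,\frac{\varepsilon}{4c^2}\Big\},\qquad Z^*=\sigma^d\Big(\frac{2d(d+1)}\delta\Big)^{1/\gamma},$$

*and take $K\ge 2(1-e^{-\varepsilon/2})^{-2}Z^*\ln(2d/\delta)$. If $a\ne L(x)$, then the honest Bob wins with probability at least $1-\delta$, whatever Alice does.*

When $I>\ln\rho$, the choice $\varepsilon=I-\ln\rho$ gives $\sigma=1$. Then $K=(d/\delta)^{O(1)}$ suffices, with constants depending only on $c$ and $I-\ln\rho$.

*Proof.* Let $\pi_j$ be the probability, given the history and the scores of round $j$, that one of Bob's draws in that round is false. Let $f_j$ be the fraction of false claims he actually draws. Put $\pi_0=f_0=1$, and call round $j$ *unlucky* if $f_j<e^{-\varepsilon/2}\pi_j$.

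Call round $j$ *live* if Alice has passed all checks through round $j$ and no earlier round was unlucky. Define $Z_j=1/\pi_j$ if round $j$ is live, and $Z_j=0$ otherwise. Thus $Z_0=1$. We show inductively that $Z_{j+1}$ is finite and that

$$\mathbb E\,Z_{j+1}^\gamma\le1+\sigma^\gamma\,\mathbb E\,Z_j^\gamma.\tag{1}$$

Condition on the history $\mathcal H$ through Alice's message in round $j+1$. This determines $Z_j$ and whether round $j+1$ is live. If it is not live, then $Z_{j+1}=0$. So assume it is, which gives $f_j\ge e^{-\varepsilon/2}/Z_j>0$.

Give sub-claim $(s,i)$ the weight $\omega_{s,i}=p_{s,i}/K$. These weights sum to $1$. By Fact 3.1(a,c), the total weight $m$ of the false sub-claims is at least $f_j/\rho$. Define

$$X=\frac1m\sum_{(s,i)\text{ false}}\omega_{s,i}\,\xi_{s,i},\qquad Y=m+\sum_{(s,i)\text{ true}}\omega_{s,i}\,\xi_{s,i}.$$

Bob's sampling rule gives

$$Z_{j+1}=1+\frac{Y-m}{mX}\le1+\rho e^{\varepsilon/2}Z_j\cdot\frac YX.\tag{2}$$

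Both $X$ and $Y$ are weighted averages of numbers in $[e^{-c},e^c]$, with weights determined by $\mathcal H$. Concavity of the logarithm and Definition 3.2 give

$$\mathbb E[\ln X\mid\mathcal H]\ge I,\qquad\mathbb E[\ln Y\mid\mathcal H]\le\ln\mathbb E[Y\mid\mathcal H]\le0.$$

Hence $\ln(Y/X)$ lies in $[-2c,2c]$ and has conditional mean at most $-I$. By Hoeffding's lemma,

$$\mathbb E[(Y/X)^\gamma\mid\mathcal H]\le e^{-\gamma I+2\gamma^2c^2}\le e^{\gamma(\varepsilon/2-I)}.$$

Since $(1+v)^\gamma\le1+v^\gamma$ for $v\ge0$, inequality (2) now implies (1).

Iterating (1) gives $\mathbb E\,Z_j^\gamma\le(d+1)\sigma^{\gamma d}$ for all $j\le d$. By Markov's inequality, $\Pr[Z_j>Z^*]\le\delta/(2d)$.

Given the history and the scores, $Kf_j$ is binomial with mean $K\pi_j$. If round $j$ is live and $Z_j\le Z^*$, the Chernoff bound shows that it is unlucky with probability at most

$$\exp\Big(-\frac{(1-e^{-\varepsilon/2})^2K}{2Z^*}\Big)\le\frac\delta{2d}.$$

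The first unlucky round must be live, so an unlucky round occurs with probability at most $\delta$. If none occurs, either Alice fails a check or $f_d>0$. Bob wins in both cases. ∎

**Remark 4.3.** If round $j$ has its own rate $I_j$, the same recursion replaces $\sigma^d$ by the largest product $\prod_j\rho e^{\varepsilon-I_j}$ over a possibly empty interval of rounds. Thus a single stretch of $g$ rounds in which Bob is blind costs a factor of about $\rho^g$, provided he is above the threshold elsewhere.

## 5 Lower Bound

**Setup.** In this section $q$ is constant and $\rho>1$ is a rational constant. A *tree* $\mathcal T$ is a complete $q$-ary tree of depth $d$. Each node $u$ has a *reference answer* $a_u$, and each internal node has an aggregator $\phi_u$ with $\phi_u(a_{u1},\dots,a_{uq})=a_u$. We call $\mathcal T$ *$\rho$-sensitive* if every $\phi_u$ has fractional block sensitivity at least $\rho$ at these answers. A family of trees, one for each $d$, is *explicit* if $(d,u)\mapsto(a_u,\phi_u)$ is computable in time $\operatorname{poly}(d)$.

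As in [LXCB26], the leaves ask distinct questions. A *judgment* $J$ assigns them bits and so determines values $\operatorname{val}_J(u)$ bottom-up. The *reference judgment* is $J(\ell)=a_\ell$. Under it, Alice can solve every sub-problem of an explicit tree in polynomial time.

**Protocols.** A *score table* has an entry $\xi(u,b)\in[e^{-c},e^c]$ for each non-root node $u$ and bit $b$. A distribution on tables is *$(I,c)$-valid for $J$* if different depths are independent and

$$\mathbb E\,\xi(u,b)\le1\ \text{ when }b=\operatorname{val}_J(u),\qquad\mathbb E\ln\xi(u,b)\ge I\ \text{ otherwise}.$$

An *$(I,c)$-protocol* for $\mathcal T$ consists of an arbitrary interactive judge and honest strategies for Alice and Bob. Alice defends $a_{\rm root}$, and Bob may read any entries of a private score table. We require:

- **Completeness.** Under the reference judgment, the honest Alice wins with probability at least $2/3$ against every Bob.
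- **Soundness.** If $\operatorname{val}_J({\rm root})\ne a_{\rm root}$ and the table is drawn from any valid distribution for $J$, the honest Bob wins with probability at least $2/3$ against every Alice.

The protocol may be tailored to $\mathcal T$. In the *black-box* model, its cost is the number of queries to $J$ by Bob and the judge. Everything else is free, including reading the whole table. In the *white-box* model, all parties are randomized algorithms and receive an arbitrary circuit computing $J$. The cost is their total running time. In both models we take the worst case over tables and coins.

Valid tables satisfy Definition 3.2. So if every local sensitivity equals $\rho$, population debate is an $(I,c)$-protocol, and the next theorem matches Theorem 4.2.

**Theorem 5.1.** *Let $0\le I<\ln\rho$ and $0<\varepsilon<\ln\rho-I$. There is a constant $c=c(q,\rho,I,\varepsilon)$ such that:*

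*(a) For all sufficiently large $d$, every black-box $(I,c)$-protocol for any $\rho$-sensitive tree of depth $d$ costs at least $(\rho e^{-I-\varepsilon})^d$.*

*(b) Under Circuit-SETH, no explicit family of $\rho$-sensitive trees has a white-box $(I,c)$-protocol of cost $(\rho e^{-I-\varepsilon})^d\operatorname{poly}(d,|J|)$.*

We first encode messages as lies. We then construct scores that reveal little about the message, and finally turn a protocol into a search algorithm.

### 5.1 A feedback code inside the argument

Fix a rational $\tau$ with $1<\tau\le\rho$. Put $k_j=\lfloor j\log_2\tau\rfloor$ and $k=k_d$.

**Lemma 5.2.** *In a $\rho$-sensitive tree, one can give each node $u$ of depth $j$ a list $W_u\subseteq\{0,1\}^{k_j}$ with the following properties. Say that $w\in\{0,1\}^k$ marks $u$ if the length-$k_j$ prefix of $w$ lies in $W_u$.*

1. *$|W_u|\le2q\sum_{i=0}^d(\tau/\rho)^i$. For an explicit family, $W_u$ is computable in time $\operatorname{poly}(d)$.*
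2. *Every $w$ marks the root. Flipping the reference judgment on the leaves marked by $w$ changes the values of exactly the nodes marked by $w$.*

*Proof.* The root's list contains only the empty string. Suppose $W_u$ has been defined at depth $j<d$. Extend its strings to length $k_{j+1}$ in all possible ways, and sort the resulting $N$ strings.

Let $B_1,\dots,B_r$ and $\nu_1,\dots,\nu_r$, with $r\le q$, be the blocks and probabilities from Fact 3.1(b) for $\phi_u$. Cut the sorted list into $r$ pieces at the positions $\lfloor N(\nu_1+\dots+\nu_s)\rfloor$. Piece $s$ has at most $N\nu_s+1$ strings. Let $W_{ui}$ be the union of the pieces $s$ with $i\in B_s$. Then

$$|W_{ui}|\le\frac N\rho+q=\frac{2^{k_{j+1}-k_j}}{\rho}|W_u|+q.$$

Unrolling this recurrence and using $2^{k_j-k_i}\le2\tau^{j-i}$, a list at depth $j$ has size at most

$$q\sum_{i=0}^j\frac{2^{k_j-k_i}}{\rho^{j-i}}\le2q\sum_{i=0}^j(\tau/\rho)^i.$$

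To compute $W_u$, carry out the construction along the path to $u$. Every list on the path is short. This proves (1).

By construction, an unmarked node has no marked children. If an internal node $u$ is marked, the next prefix of $w$ lies in exactly one piece $s$. The marked children of $u$ then form exactly the sensitive block $B_s$. Property (2) follows by induction from the leaves. ∎

For a function $C:\{0,1\}^k\to\{0,1\}$, define the judgment

$$J_C(\ell)=a_\ell\oplus\bigvee_{w\in W_\ell}C(w).\tag{3}$$

If $C$ has no solution, $J_C$ is the reference judgment. If $C$ has exactly one solution $w$, then $J_C$ overturns exactly the nodes marked by $w$, including the root. For an explicit family, a circuit for $J_C$ can be built from one for $C$ in time $\operatorname{poly}(d,|C|)$.

### 5.2 Scores that can be guessed

The lists of different nodes overlap, so scoring a level leaks somewhat more information than its rate requires. We make this overhead negligible by concentrating the evidence in a small random fraction of the levels.

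Choose the following constants, in order:

- a rational $\tau\in[\rho e^{-\varepsilon/4},\rho)$;
- a power of two $\Lambda\ge2q/(1-\tau/\rho)$, which bounds all list sizes;
- a power of two $\theta\le1$ with $\theta(2+\ln(2\Lambda))\le\varepsilon/4$;
- $c\in[1+I/\theta,\ 2+I/\theta]$ such that $e^c$ is a power of two;
- $\eta=e^{-c}/(2\Lambda)$.

These choices give

$$\theta\ln(1/\eta)\le I+\varepsilon/4.\tag{4}$$

The *null distribution* $\mathcal D$ makes each depth $j\in[d]$ *active* independently with probability $\theta$. At each active depth it draws a set $F_j\subseteq\{0,1\}^{k_j}$, including every string independently with probability $\eta$. The *planted distribution* $\mathcal D_w$ is the same, except that each $F_j$ always includes the prefix of $w$.

An outcome of either distribution determines a table. At inactive depths all scores are $1$. At an active depth $j$, call $u$ *flagged* if $W_u\cap F_j\ne\varnothing$, and set

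$$\big(\xi(u,a_u),\ \xi(u,1-a_u)\big)=\begin{cases}(e^c,\ 1)&\text{if $u$ is flagged},\\(1/2,\ e^c)&\text{otherwise}.\end{cases}$$

**Lemma 5.3.** *Suppose $w$ is the only solution of $C$.*

1. *The table drawn from $\mathcal D_w$ is $(I,c)$-valid for $J_C$.*
2. *Every event with $\mathcal D_w$-probability at least $1/3$ has $\mathcal D$-probability at least $\eta^{h}/4$, where $h=\theta d+2\sqrt d$.*

*Proof.* The depths are independent, and the scores are in range because $c\ge1$.

Suppose $u$ is marked by $w$, so that $a_u$ is false. Then $u$ is flagged whenever its depth is active. Hence $\mathbb E\ln\xi(u,a_u)=\theta c\ge I$, while the true claim always scores $1$.

Suppose $u$ is unmarked, so that $a_u$ is true. Given that its depth is active, $u$ is flagged with probability at most $\Lambda\eta=e^{-c}/2$. Hence

$$\mathbb E\,\xi(u,a_u)\le1-\theta+\theta\big(\tfrac12+\Lambda\eta e^c\big)=1,$$

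$$\mathbb E\ln\xi(u,1-a_u)\ge\theta c\,(1-e^{-c}/2)\ge\theta(c-1)\ge I.$$

This proves (1).

The number of active depths has mean $\theta d$ and variance at most $d/4$. By Chebyshev's inequality it exceeds $h$ with probability at most $1/16$. An outcome in the support of $\mathcal D_w$ with $n$ active depths has exactly $\eta^n$ times that probability under $\mathcal D$. Since $1/3-1/16>1/4$, part (2) follows. ∎

*Proof of Theorem 5.1.* We use the protocol to decide Unique-SAT on $k$ inputs. Let $M=\lceil12\eta^{-h}\rceil$. Given $C$:

1. Draw $M$ independent tables from $\mathcal D$, sampling their randomness only when it is needed.
2. For each table, simulate the two honest strategies and the judge on $J_C$ for $O(\log M)$ independent runs. Use enough runs that, with probability at least $0.95$, all $M$ estimates of Alice's winning probability have error less than $1/12$.
3. Report "satisfiable" if some estimate is below $7/12$.

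In the black-box case we answer Alice's own queries from the reference judgment. Under any other judgment, this makes her one particular cheating strategy.

If $C$ has no solution, $J_C$ is the reference judgment. Bob with any fixed table is a possible opponent, so completeness gives Alice winning probability at least $2/3$ for every table. The algorithm is correct with probability at least $0.95$.

If $C$ has the unique solution $w$, soundness and Lemma 5.3(1) bound Alice's average winning probability under $\mathcal D_w$ by $1/3$. Call a table *good* if her winning probability with it is at most $1/2$. By Markov's inequality, good tables have $\mathcal D_w$-probability at least $1/3$. By Lemma 5.3(2), one of the $M$ null tables is good with probability at least $1-e^{-3}$. The algorithm is correct with probability at least $0.9$.

By (4), $M\le e^{(I+\varepsilon/4)d+O(\sqrt d)}$. Since $2^k\ge\tau^d/2$ and $\tau\ge\rho e^{-\varepsilon/4}$,

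$$O(M\log M)\cdot(\rho e^{-I-\varepsilon})^d\le2^k\,e^{-\varepsilon d/2+O(\sqrt d)}.\tag{5}$$

For (a), each query to $J_C$ takes at most $\Lambda$ evaluations of $C$. By (5), a cheaper protocol would distinguish the zero function from point functions with $o(2^k)$ evaluations. This is impossible, because such an algorithm hits a uniformly planted point with probability $o(1)$.

For (b), each table lookup takes time $\operatorname{poly}(d)$. By (5), the algorithm runs in time $2^{(1-\varepsilon')k}\operatorname{poly}(|C|)$ for some $\varepsilon'>0$. To handle a circuit with any number $v$ of inputs, choose the least $d$ with $k_d\ge v$ and force the $O(1)$ extra inputs to zero. Valiant–Vazirani isolation then refutes Circuit-SETH. ∎

Part (b) covers every interface to the judgment that can be efficiently simulated from its code. It also covers protocols that arithmetize the argument or replace it with a more stable one. Interactive proofs can move the work from Bob to Alice, but they cannot lower the exponent of the total.

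### 5.3 The hardness assumption is necessary

Consider the following protocol without scores. Alice publishes a circuit $A$ that maps each node to her claim there. Bob names a node, and the judge applies the check from Section 4 at that node. Call a node *faulty* if this check fails. The honest Alice of Theorem 4.1 has no faulty node.

**Proposition 5.4.** *Suppose the judgment is given by a circuit and the root claim is false. Let $k=\lceil d\log_2\rho\rceil$. Then Bob can find a faulty node with probability at least $2/3$, using polynomial time and $O(k^2)$ calls to Unique-SAT on $k$ inputs.*

*Proof.* Walk down from the root using the distributions of Fact 3.1(a), stopping at any faulty node. By Fact 3.1(c) and induction, the walk finds one with probability at least $\rho^{-d}$. With $n$ random bits, for a polynomial $n$, we can simulate the walk to within statistical distance $\rho^{-d}/2$. The set $G\subseteq\{0,1\}^n$ of successful tapes then has density $g\ge2^{-k-1}$ and has a polynomial-size circuit.

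Choose a random affine map $H:\mathbb F_2^k\to\mathbb F_2^n$. For $0\le j\le k$, let $C_j(w)=1$ if $H(w)\in G$ and the last $k-j$ bits of $w$ are zero. If $g>1/2$, then $C_0$ has exactly one solution with probability above $1/2$. Otherwise some $j\le k$ has $\mu=2^jg\in(1/4,1/2]$. By pairwise independence, that $C_j$ has exactly one solution with probability at least $\mu-\mu^2\ge3/16$.

A unique solution can be recovered bit by bit with $k$ calls and then checked. Try every $j$, and repeat six times. ∎

A failure of Circuit-SETH would therefore give white-box protocols of cost $\rho^{(1-\Omega(1))d}$, up to polynomial factors, for all such arguments. Combined with Theorem 5.1(b) at $I=0$, this shows that improving the exponent for any one explicit family improves it for all of them.

### 5.4 Training games

One might still hope that training produces a good critic for each input distribution and each Alice, as in [BIP+26]. We show that, without scores, this does not avoid the barrier either.

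Fix a tree from an explicit $\rho$-sensitive family. Apply Lemma 5.2 with $\tau=\rho$, so that $k=\lfloor d\log_2\rho\rfloor$. A *dispute* is a pair of circuits $(J_{C_0},J_{C_1})$, where $C_0$ and $C_1$ have exactly one solution in total. Its *answer* is the $b$ for which $C_b$ has none. The tree judged by $J_{C_b}$ serves as the argument for answer $b$. The correct side thus has a flawless argument whose sub-problems it can solve in polynomial time.

A *training game* has any number of players, gives them payoffs in $[0,1]$, and announces an answer. Its rules and finite strategy sets are fixed independently of the input distribution. It has *size* $S$ if play under each pure strategy profile can be simulated by a randomized circuit of size $S$.

**Theorem 5.5.** *Suppose Unique-SAT for $k$-input circuits of size $s\ge d$ has no circuit of size $R$. For every $\alpha\in(0,1)$ there are distributions $\mu_0,\mu_1$ on disputes of size $\operatorname{poly}(s)$, with answers $0$ and $1$ respectively, such that in every game of size $S\le\alpha^2R/\operatorname{poly}(s)$:*

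1. *Every $\beta$-approximate Nash or Stackelberg equilibrium under one distribution is a $(\beta+2\alpha)$-approximate equilibrium of the same kind under the other.*
2. *The accuracies of any profile on $\mu_0$ and $\mu_1$ sum to at most $1+\alpha$.*

*Proof.* Consider the disputes built from circuits of size at most $s+O(1)$, encoded with $n=\operatorname{poly}(s)$ bits. We claim that for some $\mu_0,\mu_1$, no circuit of size $O(S)$ distinguishes them with advantage above $\alpha$.

Otherwise, the minimax theorem gives a distribution on circuits $D$ of size $O(S)$ such that $\mathbb E\,D(x_1)-\mathbb E\,D(x_0)>\alpha$ for all disputes $x_0,x_1$ with answers $0,1$. Sample $O(n/\alpha^2)$ of these circuits. By Hoeffding's inequality and a union bound, some sample estimates $\mathbb E\,D(x)$ to within $\alpha/3$ for every $x$. Thresholding the estimate gives a circuit of size $O(nS/\alpha^2)$ that answers every dispute.

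Given a Unique-SAT instance $C$, apply this circuit for each $i\in[k]$ to the dispute with $C_0=C\wedge w_i$ and $C_1=C\wedge\neg w_i$. If $C$ has a solution, the answers are its bits. Evaluating $C$ on them decides Unique-SAT in size $S\operatorname{poly}(s)/\alpha^2\le R$, a contradiction.

By fixing coins, the claim extends to randomized circuits. Apply it to the circuit that simulates a pure profile and outputs the announced answer. Apply it also to the circuit that outputs $1$ with probability equal to a given player's payoff. Each answer probability and expected payoff changes by at most $\alpha$ between $\mu_0$ and $\mu_1$. By averaging, the same holds for mixed profiles. This gives (2). Every equilibrium condition compares two payoffs, which gives (1). ∎

In particular, on one of the two distributions, some $2\alpha$-approximate equilibrium has accuracy at most $(1+\alpha)/2$. For every $\varepsilon>0$, non-uniform SETH supplies $R=\rho^{(1-\varepsilon)d}$ with $s=\operatorname{poly}(d)$, for infinitely many $d$. The theorem allows Bob's strategy to depend on Alice's and to be exponentially larger than hers. It does not assert that $\mu_0$ and $\mu_1$ are efficiently samplable.

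## 6 Discussion and Open Problems

Each step of an argument can conceal $\ln\rho$ nats about the location of a lie. A critic who recovers information faster than this can check deep arguments at polynomial cost. This gives a quantitative target for training: the critic's rate should exceed the logarithm of the sensitivity that Alice is permitted. One can reach it by improving the critic or by requiring more stable arguments.

The rate condition is a real assumption. It must hold for sub-claims that Alice chooses adversarially, and cryptographically hard sub-claims can drive it to zero. Our lower bounds show that, in that case, neither different rules nor the code of the judgment can compensate.

Several questions remain. The degree of our polynomial grows as $I$ approaches $\ln\rho$, and we do not know the optimal degree. Theorem 5.1 holds for every tree but takes the worst scores of a given rate. For a specific noise model, such as independent errors on a majority tree, the threshold may be lower. The lower bounds also leave open the cost of arguments whose sub-claims share evidence. Finally, it would be useful to measure the rates that trained critics achieve against trained opponents.
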